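# An Elementary Proof of the Sparsity Bounds for Entropy Penalization in Infinite Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal H$ be a dictionary of functions with values in $[-1,1]$, let $f_\lambda$ be the mixture of its elements with density $\lambda$, and let $\ell$ be a loss of quadratic type. Suppose that $\hat\lambda_\varepsilon$ minimizes, over a convex set of densities, the empirical risk of $f_\lambda$ on $n$ i.i.d. observations plus $\varepsilon\int\lambda\log\lambda\,d\mu$, and that $\lambda_\varepsilon$ does the same for the true risk. Koltchinskii and Minsker bounded the distance between these solutions and showed that they are "approximately sparse" together. We give a short self-contained proof of a stronger inequality, valid for $\varepsilon\ge c_\ell/\sqrt n$ with no assumption on covering numbers. The proof uses no chaining, no peeling and no form of Talagrand's concentration theorem. Their theorem follows, with constants depending only on $\ell$, when its metric entropy bound is normalized to be at least $1/2$. An example shows that it is false without some such normalization.

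## 1 Introduction

Entropy penalization as a method of sparse recovery was analyzed by Koltchinskii [Kol09] for finite dictionaries and by Koltchinskii and Minsker [KM10] for infinite ones. The main result of the latter paper, its Theorem 2, controls the random error of the method and the sparsity of its solution. The purpose of this paper is to prove that theorem by elementary means.

We work in the setting of [KM10]. The observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. with law $P$ on $S\times T$, where $S$ is a measurable space and $T\subset\mathbb R$ is a Borel set. We write $\Pi$ for the law of $X_1$, $P_n$ and $\Pi_n$ for the empirical versions of $P$ and $\Pi$, and $Pg$ for $\int g\,dP$. For a loss $\ell$, put $(\ell\bullet f)(x,y):=\ell(y,f(x))$.

The dictionary $\mathcal H$ consists of functions $h:S\to[-1,1]$. It carries a $\sigma$-algebra for which $(h,x)\mapsto h(x)$ is measurable, and a finite measure $\mu$. A probability density $\lambda$ with respect to $\mu$ defines
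$$d\Lambda:=\lambda\,d\mu,\qquad f_\lambda(x):=\int_{\mathcal H}h(x)\,\Lambda(dh),\qquad H(\lambda):=\int_{\mathcal H}\lambda\log\lambda\,d\mu .$$
Given a convex set $\mathbb D$ of densities with $\lambda\log\lambda\in L_1(\mu)$, and $\varepsilon>0$, the two problems to be compared are
$$\lambda_\varepsilon:=\operatorname*{argmin}_{\lambda\in\mathbb D}F(\lambda),\qquad F(\lambda):=P(\ell\bullet f_\lambda)+\varepsilon H(\lambda),\tag{1.1}$$
$$\hat\lambda_\varepsilon:=\operatorname*{argmin}_{\lambda\in\mathbb D}F_n(\lambda),\qquad F_n(\lambda):=P_n(\ell\bullet f_\lambda)+\varepsilon H(\lambda).\tag{1.2}$$
As in [KM10], both minimizers are assumed to exist. The corresponding measures are $\Lambda_\varepsilon$ and $\hat\Lambda_\varepsilon$.

For a loss of quadratic type, $\varepsilon\ge c_\ell/\sqrt n$ and any $d$-dimensional subspace $L\subset L_2(\Pi)$, we show that with probability at least $1-e^{-t}$
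$$\|f_{\hat\lambda_\varepsilon}-f_{\lambda_\varepsilon}\|_{L_2(\Pi)}^2+\varepsilon K(\hat\lambda_\varepsilon,\lambda_\varepsilon)\le C_\ell\Big[\frac{d+t}{n}+\frac1{n\varepsilon}\int_{\mathcal H}\operatorname{dist}^2(h,L)\,\Lambda_\varepsilon(dh)\Big],$$
where $K$ is the symmetrized Kullback–Leibler divergence. All three bounds of [KM10, Theorem 2] follow in a few lines, under the normalization discussed in Section 3. The approximation error bound of [KM10] is a separate deterministic statement, which we neither use nor reprove.

The only earlier proof known to us is the original one. It localizes the empirical process in two parameters, applies the symmetrization and contraction theorems, and estimates the covering numbers of a projected dictionary. It then invokes the chaining bound of [GK06] and Talagrand's inequality, takes a union bound over a two-dimensional grid, and solves a system of inequalities for the two parameters. Here these steps are replaced by two short lemmas, both proved in full. The curvature of the loss and of the entropy is kept inside the supremum, so nothing has to be localized. The entropy then turns the supremum over mixtures into an *integral* over the dictionary, so covering numbers never arise.

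The ingredients have a history.

- Comparing $\hat\lambda_\varepsilon$ with $\lambda_\varepsilon$, splitting along $L$, and reading off sparsity from $K$ are ideas of [Kol09] and [KM10].
- Rademacher processes with a negative quadratic term, and their bound on linear spaces, come from [LRS15].
- The closest result to our Lemma 3 is due to Kanade, Rebeschini and Vaškevičius [KRV22]. They bound the Laplace transform of such "offset" processes through an exponential Efron–Stein inequality. Our variant allows an arbitrary penalty. Its proof joins the two-maximizer argument behind the contraction principle [LT91] with the coordinatewise method of Maurey [Mau91] and Samson [Sam07]. A Gaussian prototype is in [Vit96].
- Entropy duality was applied to Rademacher averages of mixtures in [MZ03] and [KST08]. Taking a distribution dependent reference measure is Catoni's localization [Cat07]. Related arguments for a different estimator, $Q$-aggregation, appear in [LR14] and [MVZ23].

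## 2 Preliminaries

**Assumptions on the loss.** Throughout, $\ell$ is of *quadratic type* in the sense of [KM10]. That is, $\ell(y,\cdot)$ is convex and twice differentiable, $\ell(y,0)$ and $\ell'_u(y,0)$ are bounded in $y$, and $\ell''_u$ is bounded and bounded away from zero on $T\times[-1,1]$. Only the constants
$$B:=\sup_{y\in T,\,|u|\le1}|\ell'_u(y,u)|<\infty,\qquad m:=\frac12\inf_{y\in T,\,|u|\le1}\ell''_u(y,u)>0$$
enter our bounds. Since $2B\ge\ell'_u(y,1)-\ell'_u(y,-1)\ge4m$, we have $B\ge2m$.

**Properties of the entropy.** Let $K(\lambda_1|\lambda_2):=\int\lambda_1\log(\lambda_1/\lambda_2)\,d\mu\in[0,\infty]$ and $K(\lambda_1,\lambda_2):=K(\lambda_1|\lambda_2)+K(\lambda_2|\lambda_1)$. The following duality inequality is classical.

**Proposition 1** *For probability densities $\lambda_1,\lambda_2$ and bounded measurable $\zeta:\mathcal H\to\mathbb R$,*
$$\int\zeta\,d\Lambda_1-K(\lambda_1|\lambda_2)\le\int(e^\zeta-1)\,d\Lambda_2.\tag{2.1}$$
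*In particular, for measurable $\mathcal H'\subset\mathcal H$,*
$$\Lambda_1(\mathcal H\setminus\mathcal H')\le2\Lambda_2(\mathcal H\setminus\mathcal H')+K(\lambda_1|\lambda_2).\tag{2.2}$$

**Proof:** We may assume $K(\lambda_1|\lambda_2)<\infty$. Integrate $x\zeta-x\log x\le e^\zeta-x$, with $x=\lambda_1/\lambda_2$, against $\Lambda_2$. For (2.2), let $\zeta$ be the indicator of $\mathcal H\setminus\mathcal H'$. ∎

**Comparing the two solutions.** The next bound is a version of [KM10, (4.9)] in which the true and the empirical norms appear symmetrically.

**Proposition 2** *For every sample,*
$$\Delta:=m(\Pi+\Pi_n)(f_{\hat\lambda_\varepsilon}-f_{\lambda_\varepsilon})^2+\varepsilon K(\hat\lambda_\varepsilon,\lambda_\varepsilon)\le(P-P_n)(\ell\bullet f_{\hat\lambda_\varepsilon}-\ell\bullet f_{\lambda_\varepsilon}).$$

**Proof:** For $\lambda\in\mathbb D$ and $\tau\in(0,1)$, let $\nu_\tau:=(1-\tau)\lambda_\varepsilon+\tau\lambda$. Then
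$$(1-\tau)H(\lambda_\varepsilon)+\tau H(\lambda)-H(\nu_\tau)=(1-\tau)K(\lambda_\varepsilon|\nu_\tau)+\tau K(\lambda|\nu_\tau)\ge\tau K(\lambda|\nu_\tau).$$
Together with $\ell''_u\ge2m$, this gives
$$F(\lambda_\varepsilon)\le F(\nu_\tau)\le(1-\tau)F(\lambda_\varepsilon)+\tau F(\lambda)-m\tau(1-\tau)\Pi(f_\lambda-f_{\lambda_\varepsilon})^2-\varepsilon\tau K(\lambda|\nu_\tau).$$
Rearrange, divide by $\tau$ and let $\tau\downarrow0$. Fatou's lemma, applied to $\lambda\log(\lambda/\nu_\tau)-\lambda+\nu_\tau\ge0$, yields
$$F(\lambda)-F(\lambda_\varepsilon)\ge m\Pi(f_\lambda-f_{\lambda_\varepsilon})^2+\varepsilon K(\lambda|\lambda_\varepsilon).$$
The same holds with $F_n,\Pi_n,\hat\lambda_\varepsilon$ in place of $F,\Pi,\lambda_\varepsilon$. Take $\lambda=\hat\lambda_\varepsilon$ in the first inequality and $\lambda=\lambda_\varepsilon$ in the second, and add. ∎

**Measurability.** Suprema over $\lambda$ below run over those $\lambda\in\mathbb D$ with $K(\lambda|\lambda_\varepsilon)<\infty$. By Proposition 2, these include $\hat\lambda_\varepsilon$. Such suprema reduce to a fixed countable set. Indeed, joint measurability of $h(x)$ involves only a countably generated $\sigma$-algebra on $\mathcal H$, whose $L_1(\mu)$-space is separable. Hence the pairs $(f_\lambda,K(\lambda|\lambda_\varepsilon))$ form a separable subset of $\ell_\infty(S)\times\mathbb R$, and every expression we maximize is continuous in this pair.

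## 3 Bounding Random Error

Let $L\subset L_2(\Pi)$ be a subspace of finite dimension $d$, and let $P_{L^\perp}$ be the orthogonal projection onto its complement. For measurable $\mathcal H'\subset\mathcal H$, put
$$v(L):=\int_{\mathcal H}\|P_{L^\perp}h\|^2_{L_2(\Pi)}\,\Lambda_\varepsilon(dh),\qquad\rho:=\sup_{h\in\mathcal H'}\|P_{L^\perp}h\|_{L_2(\Pi)}.$$
Since $|h|\le1$,
$$\rho\le1\quad\text{and}\quad v(L)\le\rho^2+\Lambda_\varepsilon(\mathcal H\setminus\mathcal H').\tag{3.1}$$
The assumptions of Sections 1 and 2 are in force in both theorems.

**Theorem 1** *Let $\varepsilon\ge3B/\sqrt n$. For every subspace $L$ of dimension $d<\infty$ and every $t>0$, with probability at least $1-e^{-t}$,*
$$m\|f_{\hat\lambda_\varepsilon}-f_{\lambda_\varepsilon}\|^2_{L_2(\Pi)}+\varepsilon K(\hat\lambda_\varepsilon,\lambda_\varepsilon)\le\frac{12B^2}{m}\,\frac{d+2t}{n}+\frac{16B^2}{n\varepsilon}\,v(L).\tag{3.2}$$

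**Theorem 2** *There are constants $C,D>0$, depending only on $\ell$, with the following property. Let $\mathcal H'$ and $L$ be as above, with $d\ge1$, and let $\Omega$ be a nonincreasing function with $\Omega(1/\sqrt d)\ge1/2$. Let $t>0$ and*
$$\varepsilon\ge D\sqrt{\frac{\Omega(1/\sqrt d)}{n}},\qquad r:=\frac{d+t}{n}\vee\rho\sqrt{\frac{\Omega(\rho/\sqrt d)}{n}},$$
*where the last term is read as $0$ if $\rho=0$. Then, with probability at least $1-e^{-t}$,*
$$\hat\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')\le C\Big[\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')\vee\frac r\varepsilon\Big],\tag{3.3}$$
$$\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')\le C\Big[\hat\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')\vee\frac r\varepsilon\Big],\tag{3.4}$$
$$\|f_{\hat\lambda_\varepsilon}-f_{\lambda_\varepsilon}\|^2_{L_2(\Pi)}+\varepsilon K(\hat\lambda_\varepsilon,\lambda_\varepsilon)\le C\Big[r\vee\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')\sqrt{\frac{\Omega(1/\sqrt d)}{n}}\Big].\tag{3.5}$$

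Bounds (4.2)–(4.4) of [KM10] are (3.3)–(3.5) with $r$ replaced by the larger quantity
$$\frac{d+t_n}{n}\vee\rho\sqrt{\frac{\Omega(\rho/\sqrt d)}{n}}\vee\frac{U(L)\,\Omega(\rho/\sqrt d)}{n}.\tag{3.6}$$
Here $n\ge2$, $t_n:=t+4\log\log_2n+2\log2$, and $U(L):=1+\sup\{\|f\|_\infty:f\in L,\ \|f\|_{L_2(\Pi)}\le1\}$. That paper also assumes that $\Omega$ tends to infinity at $0$, is regularly varying of exponent less than $2$, and bounds the covering numbers of the dictionary: almost surely,
$$\log N(\mathcal H;L_2(\Pi_k);u/2)\le\Omega(u),\qquad u>0,\ k\in\mathbb N.\tag{3.7}$$
None of these assumptions is needed here.

The normalization $\Omega(1/\sqrt d)\ge1/2$ is not written in [KM10]. Since $\log2>1/2$, it follows from (3.7) unless a single ball of radius $1/(2\sqrt d)$ covers the whole dictionary. If $\omega:=\Omega(1/\sqrt d)$ lies in $(0,1/2)$, Theorem 2 applied to $\Omega/(2\omega)$ gives the same bounds with $C$ and $D$ multiplied by $(2\omega)^{-1/2}$. The example after the proof shows that in this degenerate case the constants cannot depend on $\ell$ alone, even in the original statement.

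**Proof of Theorems 1 and 2:** We need to bound the right-hand side in Proposition 2. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. The first lemma bounds an exponential moment of the empirical process by a plain expectation of a Rademacher process.

**Lemma 3** *Let $\theta$ range over a countable set, and let $A_\theta$ be real numbers bounded from below. Let $\psi_\theta,g_\theta$ be measurable functions on $S\times T$ such that, pointwise and for all $\theta,\theta'$,*
$$|\psi_\theta|\le|g_\theta|\le1,\qquad|\psi_\theta-\psi_{\theta'}|\le|g_\theta-g_{\theta'}|.$$
*Then*
$$\log\mathbb E\exp\sup_\theta\Big[n(P-P_n)\psi_\theta-6n(P+P_n)g_\theta^2-A_\theta\Big]\le\mathbb E\sup_\theta\Big[2\sum_{i=1}^n\big(\sigma_ig_\theta(Z_i)-g_\theta^2(Z_i)\big)-A_\theta\Big].$$

**Proof:** We use the scalar inequality
$$e^{x-x_+^2}+e^{y-y_+^2}\le2\qquad\text{whenever }x+y\le0,\tag{3.8}$$
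where $x_+:=x\vee0$. To check it, note that both terms are at most $1$ unless one of the numbers, say $x$, lies in $(0,1)$. In that case the sum is at most
$$e^{x-x^2}+e^{-x}=2e^{-x^2/2}\cosh(x-x^2/2)\le2e^{-x^2/2}\cosh x\le2.$$

Put $u_\theta(z):=P\psi_\theta-\psi_\theta(z)-6Pg_\theta^2-6g_\theta^2(z)$, and define the bounded random variables
$$V_k:=\sup_\theta\Big[\sum_{i\le k}u_\theta(Z_i)+2\sum_{i>k}\big(\sigma_ig_\theta(Z_i)-g_\theta^2(Z_i)\big)-A_\theta\Big],\qquad0\le k\le n.$$
The claim is that $\mathbb E\exp(V_n-\mathbb EV_0)\le1$.

*One observation.* Let $n=1$ and $\Phi(z):=\mathbb E\sup_\theta[2\sigma_1g_\theta(z)-2g_\theta^2(z)-A_\theta]$, so that $\mathbb EV_0=P\Phi$. Choosing $\theta$ for one value of the sign and $\theta'$ for the other gives
$$\Phi(z)\ge|g_\theta(z)-g_{\theta'}(z)|-g_\theta^2(z)-g_{\theta'}^2(z)-\tfrac12(A_\theta+A_{\theta'}).\tag{3.9}$$
Define
$$x_\theta(z,z'):=\psi_\theta(z')-\psi_\theta(z)-g_\theta^2(z)-g_\theta^2(z')-A_\theta-\Phi(z').$$
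Adding (3.9) at $z$ and at $z'$, and using $|\psi_\theta-\psi_{\theta'}|\le|g_\theta-g_{\theta'}|$, we get
$$x_\theta(z,z')+x_{\theta'}(z',z)\le0\qquad\text{for all }\theta,\theta'.$$
Next, (3.9) at $z'$ with $\theta'=\theta$ gives
$$x_\theta(z,z')\le\psi_\theta(z')-\psi_\theta(z)+g_\theta^2(z')\le|g_\theta(z)|+2|g_\theta(z')|,$$
so that $x_\theta(z,z')_+^2\le5g_\theta^2(z)+5g_\theta^2(z')$. By (3.8), the function
$$W(z,z'):=\sup_\theta\big[x_\theta(z,z')-5g_\theta^2(z)-5g_\theta^2(z')\big]$$
therefore satisfies $e^{W(z,z')}+e^{W(z',z)}\le2$. Hence $\mathbb Ee^{W(Z_1,Z')}\le1$ for an independent copy $Z'$ of $Z_1$. Moving the expectation over $Z'$ inside the supremum shows that $\mathbb E[W(Z_1,Z')\mid Z_1]\ge V_1-P\Phi$. Jensen's inequality now gives the claim.

*Several observations.* Let $\mathbb E_k$ denote integration over $(Z_k,\sigma_k)$ alone. With the other variables fixed, the terms with $i\ne k$ can be absorbed into $A_\theta$. The case just proved then gives
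$$\mathbb E_k\exp(V_k-\mathbb E_kV_{k-1})\le1.$$
Let $\mathcal F_k$ be generated by $Z_1,\dots,Z_k$, and put $M_k:=\mathbb E[V_k\mid\mathcal F_k]$. By independence, $M_k-M_{k-1}=\mathbb E[V_k-\mathbb E_kV_{k-1}\mid\mathcal F_k]$. So Jensen's inequality yields $\mathbb E[e^{M_k-M_{k-1}}\mid\mathcal F_{k-1}]\le1$. Iterating, $\mathbb Ee^{M_n-M_0}\le1$, where $M_n=V_n$ and $M_0=\mathbb EV_0$. ∎

The second lemma bounds the Rademacher expectation. The quadratic term controls the directions in $L$, and the entropy controls all the others.

**Lemma 4** *Let $s>0$, $p\ge s\sqrt{2n}$ and $g_\lambda:=s(f_\lambda-f_{\lambda_\varepsilon})$. Then*
$$\mathbb E\sup_\lambda\Big[2\sum_{i=1}^n\big(\sigma_ig_\lambda(X_i)-g_\lambda^2(X_i)\big)-pK(\lambda|\lambda_\varepsilon)\Big]\le\frac d2+\frac{4s^2n}{p}\,v(L).$$

**Proof:** Identify each function on $S$ with the vector of its values at $X_1,\dots,X_n$. In this proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm of $\mathbb R^n$. Fix pointwise versions of a basis of $L$, and let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the span of the corresponding vectors. Put
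$$\zeta(h):=\frac{2s}{p}\,\langle\sigma,(I-Q)h\rangle .$$
The expression under the supremum equals
$$\big(2\langle Q\sigma,g_\lambda\rangle-2|g_\lambda|^2\big)+p\Big(\int\zeta\,d\Lambda-K(\lambda|\lambda_\varepsilon)-\int\zeta\,d\Lambda_\varepsilon\Big).$$
Complete the square in the first bracket and apply (2.1) in the second. This bounds the expression, for all $\lambda$ at once, by
$$\tfrac12|Q\sigma|^2+p\int(e^\zeta-1-\zeta)\,d\Lambda_\varepsilon.\tag{3.10}$$

Now average over the signs. We have $\mathbb E_\sigma|Q\sigma|^2=\operatorname{tr}Q\le d$ and $\mathbb E_\sigma\zeta(h)=0$. From $\cosh x\le e^{x^2/2}$,
$$\mathbb E_\sigma e^{\zeta(h)}-1\le\exp\Big(\frac{2s^2}{p^2}|(I-Q)h|^2\Big)-1\le\frac{4s^2}{p^2}|(I-Q)h|^2 .$$
The last step holds because the exponent is at most $2s^2n/p^2\le1$, and $e^x-1\le2x$ on $[0,1]$. Finally, the vector of $P_Lh$ lies in the range of $Q$, so
$$\mathbb E|(I-Q)h|^2\le\mathbb E|h-P_Lh|^2=n\|P_{L^\perp}h\|^2_{L_2(\Pi)}.$$
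Taking expectations in (3.10) proves the lemma. ∎

To finish the proof of Theorem 1, set $a:=m/(12B^2)$, $s:=aB$, $p:=an\varepsilon/2$, and
$$\psi_\lambda:=a(\ell\bullet f_\lambda-\ell\bullet f_{\lambda_\varepsilon}),\qquad g_\lambda:=s(f_\lambda-f_{\lambda_\varepsilon}),\qquad A_\lambda:=pK(\lambda|\lambda_\varepsilon).$$
Lemma 3 applies because the loss is $B$-Lipschitz on $[-1,1]$ and $|g_\lambda|\le m/(6B)\le1$. Lemma 4 applies because $\varepsilon\ge3B/\sqrt n$ gives $p\ge s\sqrt{2n}$. By Proposition 2 and the identity $am/2=6s^2$,
$$\frac{an\Delta}{2}\le n(P-P_n)\psi_{\hat\lambda_\varepsilon}-\frac{an\Delta}{2}\le\sup_\lambda\Big[n(P-P_n)\psi_\lambda-6n(P+P_n)g_\lambda^2-A_\lambda\Big].$$
The two lemmas and Markov's inequality show that, with probability at least $1-e^{-t}$, this supremum is at most $t+d/2+8aB^2v(L)/\varepsilon$. Multiplying by $2/(an)$ gives (3.2).

For Theorem 2, take $D:=8B$ and write $\omega:=\Omega(1/\sqrt d)\ge1/2$. Then $n\varepsilon^2\ge64B^2\omega\ge32B^2$, so Theorem 1 applies, and
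$$\kappa:=\frac{16B^2}{n\varepsilon}\le\frac\varepsilon2\wedge4B\sqrt{\frac\omega n}.$$
Since $\rho\le1$ and $\Omega$ is nonincreasing, $\kappa\rho^2\le4Br$. By (3.1), on the event where (3.2) holds,
$$m\|f_{\hat\lambda_\varepsilon}-f_{\lambda_\varepsilon}\|^2_{L_2(\Pi)}+\varepsilon K(\hat\lambda_\varepsilon,\lambda_\varepsilon)\le C_1r+\kappa\Lambda_\varepsilon(\mathcal H\setminus\mathcal H'),\qquad C_1:=\frac{24B^2}{m}+4B.$$
This proves (3.5). It also shows that $K(\hat\lambda_\varepsilon,\lambda_\varepsilon)\le C_1r/\varepsilon+\frac12\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')$. Using (2.2) in both directions, we obtain
$$\hat\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')\le\frac52\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')+\frac{C_1r}{\varepsilon},\qquad\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')\le4\hat\Lambda_\varepsilon(\mathcal H\setminus\mathcal H')+\frac{2C_1r}{\varepsilon}.$$
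These give (3.3) and (3.4). ∎

**A normalization of $\Omega$ is necessary.** This example plays no part in the proof. Let $\Pi$ be uniform on $S=\{1,\dots,2n\}$, let $T=\{1\}$, and let $\ell(y,u)=(y-u)^2$. Take $\mathcal H=\{2/3,1\}^S$ with the uniform probability measure $\mu$, and let $\mathbb D$ consist of all densities.

The dictionary has $2^{2n}$ elements and diameter $1/3$ in the uniform norm. So, for any $\eta\in(0,1/2)$, condition (3.7) and the other assumptions of [KM10] hold with $\Omega(u)=2n/u$ for $u<1$ and $\Omega(u)=\eta$ for $u\ge1$. Let $\mathcal H'=\mathcal H$, and let $L$ be spanned by a $\pm1$-valued function of mean zero. Then $d=1$, $\rho=1$ and $U(L)=2$.

Given any $C$ and $D$, put $t=1$ and $\varepsilon=D\sqrt{\eta/n}$, and let $\eta\to0$. Comparing $\lambda_\varepsilon$ with the point mass at $h\equiv1$ gives $\|1-f_{\lambda_\varepsilon}\|^2_{L_2(\Pi)}\le2n\varepsilon\log2\to0$. On the other hand, $\hat\lambda_\varepsilon$ is unique by strict convexity, so by symmetry $f_{\hat\lambda_\varepsilon}(x)=5/6$ at every unobserved point $x$. At least half of the points are unobserved.

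For every sample, the left-hand side of (3.5) therefore has lower limit at least $1/72$. The right-hand side, even with (3.6) in place of $r$, tends to $C(1+t_n)/n$. This is less than $1/72$ for large $n$.
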